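\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dC}{\dot{\mathbb{C}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ind}{\mathbf{1}}

\title{The Optimal Rate in the Strong Invariance Theorem\\ for Tail Empirical Copula Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how closely a Gaussian field can follow the empirical copula process as the sample grows. The process is observed on a pavement $[0,k_n/n]^d$, in any dimension and for any copula satisfying the usual second-order condition, and $k_n/n$ may tend to zero. No Gaussian field, whatever its mean and covariance, and no sum of independent random functions, whatever their laws, can be coupled with the sample so as to beat an explicit rate of Bahadur--Kiefer type. A single Kiefer process attains this rate. On the unit cube, and for tail dependent copulas, the optimal error for $n(\CC_n-\CC)$ is $k_n^{1/4}(\log k_n)^{1/2}(\log\log n)^{1/4}$. For two independent margins it is $k_n^{3/4}n^{-1/2}(\log n)^{1/2}(\log\log n)^{1/4}$ when $k_n\ge n^{2/3+\varepsilon}$, and at most a power of $\log n$ when $k_n\le n^{2/3}$. As an application, the sequential empirical copula process converges at the exact Prokhorov rate $n^{-1/4}(\log n)^{3/4}$.\\
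{\small {\bf AMS Subject Classifications}: Primary 60F17; secondary 60F15, 62G30, 62G32.}\\
{\small {\bf Keywords}: Empirical copula processes; Strong invariance principles; Lower bounds for couplings; Kiefer processes; Tail dependence.}
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent and identically distributed random vectors in $\mathbb R^d$, $d\ge2$, with continuous marginal distribution functions $F_1,\ldots,F_d$. Their copula $\CC$ is the distribution function of $U_i=(F_1(X_{i1}),\ldots,F_d(X_{id}))$. For $u\in[0,1]^d$ and $t\in[0,1]$, put
\[
S_n(u)=\sum_{i=1}^n\ind\{U_i\le u\},\qquad S_{nj}(t)=\sum_{i=1}^n\ind\{U_{ij}\le t\},
\]
\[
Q_{nj}(t)=\inf\{a\ge0:S_{nj}(a)\ge nt\},\qquad Q_n(u)=(Q_{n1}(u_1),\ldots,Q_{nd}(u_d)).
\]
The empirical copula $\CC_n=n^{-1}S_n\circ Q_n$ depends on the ranks only. The empirical copula process is $\mathbb G_n=n^{1/2}(\CC_n-\CC)$. Since we shall compare different sample sizes, we work with
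\[
Z_n=n^{1/2}\mathbb G_n=n(\CC_n-\CC).
\]

The weak convergence of $\mathbb G_n$ was established in increasing generality by R\"uschendorf (1976), Fermanian et al.\ (2004) and Segers (2012). By the representation of Stute (1984), as extended by Segers (2012), $Z_n$ differs from a sum of independent random functions by
\begin{equation}\label{BK}
O\bigl(n^{1/4}(\log n)^{1/2}(\log\log n)^{1/4}\bigr)\quad\text{a.s.}
\end{equation}
Recent linearizations in the tails are given by B\"ucher et al.\ (2026). For two independent margins, Deheuvels et al.\ (2006) obtained a Gaussian approximation with error \eqref{BK}, using a new Gaussian process for each $n$. Bouzebda and Zari (2011) treated the pavements $[0,k_n/n]^2$ when $k_n/n$ has a positive limit. For approximation by one Kiefer process, as in the theorem of Mason (1988) on the tail empirical process, Bouzebda and Zari (2008) obtained the larger error $O(n^{1/2-1/(4d)}(\log n)^{3/2})$.

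Bouzebda and Zari (2011) describe their rate as best possible, on the grounds that it is the order of the Bahadur--Kiefer remainder; see also Deheuvels (2009). That remainder, however, is the error of one construction, in which $Z_n$ is first linearized. It gives no information on a Gaussian field that has a slightly different covariance, or that is built from the data in another way. This leads to the following question. Over all Gaussian fields $\{Y_n(u):n\ge1,\,u\in[0,1]^d\}$ and all couplings with the sample, what is the smallest $r_n$ for which
\[
\sup_{u\in[0,k_n/n]^d}|Z_n(u)-Y_n(u)|=O(r_n)\quad\text{a.s.}?
\]
The closest earlier result, and the model for ours, is due to Deheuvels (1998). He proved that no Kiefer process approximates the uniform quantile process at a better rate than \eqref{BK}. There the law of the approximating process is prescribed, whereas here it is free.

Fix a vertex of $[0,1]^d$, and let the pavement $T(h)\subset[0,1]^d$ be the cube of side $h$ at that vertex. The main cases are $[0,h]^d$ and $[1-h,1]^d$. We write $T_n=T(k_n/n)$ and $\|f\|_T=\sup_T|f|$. With $w(t)=\sqrt{t(1-t)}$, the following conditions are in force throughout.
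\begin{description}
\item[(H.1)] $0<k_n\le n$, and $k_n$ is nondecreasing.
\item[(H.2)] $k_n/n$ is nonincreasing, possibly with limit $0$.
\item[(H.3)] $\log k_n/\log\log n\to\infty$.
\item[(H.4)] $\CC$ is twice continuously differentiable on $(0,1)^d$, and its partial derivatives satisfy $w(u_i)w(u_j)|\ddot{\CC}_{ij}(u)|\le\kappa$ for all $i,j$ and some constant $\kappa$.
\end{description}
Condition (H.4) is that of Omelka et al.\ (2009), and follows from Condition 4.1 of Segers (2012). It holds for the bivariate normal, Student, Clayton and Gumbel copulas.

The answer depends on the copula through the quantities
\[
g(u)=\max_{j\le d}w(u_j)\dC_j(u)\{1-\dC_j(u)\},\qquad \psi(T)=\sup_Tg,\qquad s_n=n^{1/2}\psi(T_n).
\]
We prove that, whenever $s_n\ge k_n^{\varepsilon}$ for some $\varepsilon>0$, the optimal rate is
\begin{equation}\label{rate}
r_n=(s_n\log k_n)^{1/2}(\log\log n)^{1/4}.
\end{equation}
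The same rate is optimal among all sums of independent random functions, so no other linearization can improve on the order of Stute's.

The reason is as follows. When the sample is doubled, the normalized ranks of the old observations move by a random amount, which is locally almost constant. The fine oscillations of $Z_n$ therefore reappear in $Z_{2n}$ at a displaced position. An increment that is independent of the past cannot erase them from their old position. A Gaussian increment is too concentrated to erase them on some samples and leave them in place on others.

In \S\ref{main} we prove the lower bound and the matching upper bound. We evaluate the rate for particular copulas in \S\ref{cases} and treat the sequential process in \S\ref{seq}. An auxiliary Kiefer approximation, used only for the upper bounds, is proved in \S\ref{kiefer}.

\section{Best approximation of the empirical copula process on pavements}\label{main}

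\subsection{Gaussian processes}

A \emph{Kiefer process} associated with $\CC$ is a continuous centered Gaussian field $\mathbf K$ on $[0,1]^d\times[0,\infty)$ with
\[
\EE\,\mathbf K(u,t)\mathbf K(v,t')=(t\wedge t')\{\CC(u\wedge v)-\CC(u)\CC(v)\}.
\]
Let $u^{(j)}$ have $j$th coordinate $u_j$ and all others equal to $1$. We set $\dC_j(u)=0$ if $u_j\in\{0,1\}$, and define
\[
\KK(u,t)=\mathbf K(u,t)-\sum_{j=1}^d\dC_j(u)\mathbf K(u^{(j)},t).
\]
Then $\KK(\cdot,1)$ is the weak limit of $\mathbb G_n$.

A sequence of random functions $Y_n$, defined on the same probability space as the sample, is called \emph{admissible} if, for every $n$,
\begin{equation}\label{adm}
Y_{2n}-Y_n\ \text{ is either a Gaussian process or independent of }Y_n.
\end{equation}
Every jointly Gaussian field $\{Y_n(u)\}$ is admissible. So are the partial sums of any independent random functions, with no assumption on their laws or moments. The dependence between $Y$ and the sample is arbitrary.

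We recall Gaussian concentration and Sudakov's minoration; see Ledoux and Talagrand (1991, Chapters 1 and 3).

\medskip\noindent{\bf Fact 1.} Let $(D_1,\ldots,D_m)$ be a Gaussian vector and $F=\max_l|D_l|$. If all variances are at most $\tau^2$, then $\PP(|F-\EE F|>y)\le2e^{-y^2/2\tau^2}$. If $\operatorname{Var}(D_l-D_{l'})\ge\tau^2$ for all $l\ne l'$, then $\EE\max_l(D_l-\EE D_l)\ge c_0\tau\sqrt{\log m}$, where $c_0>0$ is absolute.

\subsection{Asymptotic theory}

The letter $c$ denotes constants that depend only on $d$ and $\kappa$ and may change from line to line. Put
\[
\xi(t)=2\arcsin\sqrt t,\qquad \varrho(u,v)=\max_j|\xi(u_j)-\xi(v_j)|,\qquad \varrho_n=\sup_u\varrho(u,Q_n(u)).
\]
Thus $dt=w\,d\xi$ and $w=\frac12\sin\xi$. By (H.4) and $0\le\dC_j\le1$, the function $w(u_j)\dC_j(u)$ is Lipschitz for $\varrho$ on the open cube. Hence, in the coordinates $\xi(u_j)$, the copula has a Lipschitz gradient on the closed cube. Since $w$ is Lipschitz in $\xi$, we obtain for all $u,v\in[0,1]^d$
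\begin{equation}\label{lip}
w(u_j)|\dC_j(u)-\dC_j(v)|\le c\,\varrho(u,v),\qquad |g(u)-g(v)|\le c\,\varrho(u,v).
\end{equation}

The next fact contains the exponential bounds of Bernstein and Kolmogorov. For the latter, see Stout (1974, Theorem 5.2.2).

\medskip\noindent{\bf Fact 2.} Let $\Sigma_1,\ldots,\Sigma_n$ be the partial sums of independent centered variables bounded by $b$, and let $V=\operatorname{Var}\Sigma_n$. Then
\[
\PP\Bigl(\max_{m\le n}|\Sigma_m|>\sqrt{2V\lambda}+b\lambda\Bigr)\le2e^{-\lambda}.
\]
If $y\to\infty$ and $yb/\sqrt V\to0$, then $\log\PP(\Sigma_n\ge y\sqrt V)\sim-y^2/2$.

\medskip
The Kullback--Leibler divergence between Bernoulli laws with parameters $t$ and $a$ is at least $-2\log\cos\{(\xi(t)-\xi(a))/2\}\ge(\xi(t)-\xi(a))^2/4$. Chernoff's binomial bound therefore takes the following form.

\medskip\noindent{\bf Fact 3.} For $t\in[0,1]$ and $z>0$, $\ \PP(|\xi(Q_{nj}(t))-\xi(t)|>z)\le2e^{-nz^2/4}$.

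\medskip
Our main result is the following lower bound.

\begin{theorem}\label{lower}
Assume {\rm(H.1)--(H.4)} and $\log s_n/\log\log n\to\infty$. On any probability space, and for every admissible sequence $Y_n$, we have almost surely
\[
\limsup_{n\to\infty}\frac{\|Z_n-Y_n\|_{T_n}}{(s_n\log s_n)^{1/2}(\log\log n)^{1/4}}\ge\frac1{250}.
\]
\end{theorem}

It rests on a comparison of two sample sizes. Only finitely many values of $Y_n$ are used, so no regularity of its paths is needed.

\begin{proposition}\label{two}
Let $T$ be a pavement and $s=n^{1/2}\psi(T)$. Let $x\le\log s$, with $x$ larger than a constant depending on $d$ and $\kappa$. There are a finite set $T^0\subset T$ and events $E_0,E_1\in\sigma(U_1,\ldots,U_{2n})$ with
\begin{equation}\label{events}
\PP(E_0)\ge1-c/x,\qquad \PP(E_1\mid U_1,\ldots,U_n)\ge e^{-5x},
\end{equation}
and with the following property. Let $(Y_n,Y_{2n})$ satisfy \eqref{adm}, and put
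\[
G=\Bigl\{\max_{\nu=1,2}\|Z_{\nu n}-Y_{\nu n}\|_{T^0}\le\tfrac1{100}(s\log s)^{1/2}x^{1/4}\Bigr\}.
\]
For each $\delta\in(0,1)$ there is $\eta=\eta(\delta)>0$ such that, for $s\ge s_0(\delta,d,\kappa)$,
\begin{equation}\label{dich}
\PP(G\cap E_0)\ge\delta\quad\Longrightarrow\quad\PP(G\cap E_1)\le s^{-\eta}.
\end{equation}
\end{proposition}

\subsubsection*{Proof of Proposition \ref{two}.}
All asymptotic statements are for $s\to\infty$, uniformly in $n$, $T$, $x$ and $Y$.

\medskip\noindent\emph{Step 1. The test points.}
Relabel the coordinates so that $\psi(T)$ is attained with $j=1$ at a point $(t_0,y)\in T$, where $y\in[0,1]^{d-1}$. Write $w=w(t_0)$ and $p=\dC_1(t_0,y)$. Then $s=\sqrt n\,wp(1-p)$, and so $w\sqrt n\ge4s$. Put
\[
N=\lfloor s^{1/4}\rfloor,\qquad \ell=\lfloor w\sqrt{nx}\rfloor,\qquad M=\lceil w\sqrt n\log s\rceil,\qquad J=\{t:|t-t_0|\le4NM/n\}.
\]
We have $\ell=o(M)$ and $NM/n=o(w^2)$. Consequently $J\subset(0,1)$, and on $J$
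\begin{equation}\label{onJ}
w(t)\sim w,\qquad |\xi(t)-\xi(t_0)|\le cNn^{-1/2}\log s.
\end{equation}
The first side of $T$ contains $t_0$ and one of $0,1$. It thus contains an interval of length $w^2$ with endpoint $t_0$. We can therefore choose integers $m_1,\ldots,m_N$ such that the intervals
\[
J_l=[(m_l-M)/n,(m_l+M)/n]
\]
are disjoint and lie both in $J$ and in that side. Let $T^0$ consist of the points $(m_l/n,y)$ and $((m_l+\ell)/n,y)$, and write
\[
\Delta_lf=f((m_l+\ell)/n,y)-f(m_l/n,y).
\]
For $\nu=1,2$, let $I_l^\nu$ be the set of $i\le\nu n$ such that the rank of $U_{i1}$ among the first $\nu n$ observations lies in $(\nu m_l,\nu m_l+\nu\ell]$. This set has $\nu\ell$ elements. Let $V_i=(U_{i2},\ldots,U_{id})$, and let $y^\nu$ be the last $d-1$ coordinates of $Q_{\nu n}(t_0,y)$. By definition,
\begin{equation}\label{incr}
\Delta_lZ_{\nu n}=\sum_{i\in I_l^\nu}\ind\{V_i\le y^\nu\}-\nu n\int_{m_l/n}^{(m_l+\ell)/n}\dC_1(t,y)\,dt .
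\end{equation}

\medskip\noindent\emph{Step 2. The displacement of the ranks.}
Put $H(t)=S_{2n,1}(t)-2S_{n1}(t)$ and
\[
E_0=\{|H(t_0)|\le\ell/100\},\qquad E_1=\{|H(t_0)|\ge3\ell\}.
\]
The variable $H(t_0)$ is the difference of the two independent binomial counts from the two halves of the sample, each of variance $nw^2$. Chebyshev's inequality gives the first bound in \eqref{events}. Given the first half, $E_1$ occurs if the second count deviates from its mean by at least $3\ell\le3\sqrt x\,w\sqrt n$ in a prescribed direction. Fact 2 gives the second bound.

Let $R_1$ be the event that
\begin{itemize}
\item[(a)] $U_{i1}\in J_l$ for all $l$ and all $i\in I_l^1\cup I_l^2$;
\item[(b)] $|H(t)-H(t_0)|\le\ell/100$ for all $t\in J$.
\end{itemize}
It depends only on the first coordinates, and $\PP(R_1^c)=o(1/s)$. For (a), apply Fact 3 at $m_l/n$ and $(m_l+\ell)/n$ with $z=\frac12n^{-1/2}\log s$. For (b), take a grid in $J$ of mesh at most $\ell/(1000n)$, with at most $cN\log s$ points. For each half of the sample, the centered count between $t_0$ and a grid point has variance at most $4NM$. Since $NM\sqrt s=o(\ell^2)$, Fact 2 with $\lambda=\sqrt s$ bounds all these counts by $\ell/1000$. Monotonicity then gives (b).

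An observation $i\le n$ with rank $r$ among the first $n$ has rank $2r+H(U_{i1})$ among the first $2n$. It follows that, for every $l$,
\begin{equation}\label{overlap}
I_l^1\cap I_l^2=\emptyset\ \text{ on }E_1\cap R_1,\qquad |I_l^1\triangle I_l^2|\le1.05\,\ell\ \text{ on }E_0\cap R_1.
\end{equation}
Indeed, in the first case $|H|>2\ell$ on $J$. In the second, $|H|\le\ell/50$ on $J$, so that $|I_l^1\setminus I_l^2|\le\ell/50+2$, while $|I_l^1\triangle I_l^2|=\ell+2|I_l^1\setminus I_l^2|$.

\medskip\noindent\emph{Step 3. Reduction to coin tossing.}
Given $U_{i1}=t$, the variable $\ind\{V_i\le y\}$ is Bernoulli with parameter $\dC_1(t,y)$. Enlarge the probability space by independent uniform variables, which leaves the law of $Y$ unchanged. We can then define independent Bernoulli$(p)$ variables $\beta_i$, independent of all the first coordinates, such that
\[
\PP(\beta_i\ne\ind\{V_i\le y\}\mid U_{i1}=t)=|\dC_1(t,y)-p|.
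\]
Obtain $y^-$ and $y^+$ from $y$ by moving each coordinate by $\mp n^{-1/2}\log s$ in the scale $\xi$, stopping at the boundary. Call $i$ \emph{exceptional} unless $\beta_i=\ind\{V_i\le y^-\}=\ind\{V_i\le y^+\}$. By \eqref{lip} and \eqref{onJ}, for $t\in J$,
\begin{equation}\label{exc}
|\dC_1(t,y)-p|+\dC_1(t,y^+)-\dC_1(t,y^-)\le\frac{cN\log s}{w\sqrt n}.
\end{equation}
The number of exceptional $i\le2n$ with $U_{i1}\in J_l$ is therefore binomial, with mean at most $cN(\log s)^2$.

Let $R$ be the event that $R_1$ holds, that each of these numbers is at most $s^{1/3}$, and that $y^-\le y^\nu\le y^+$ for $\nu=1,2$. Facts 2 and 3 give $\PP(R^c)\le1/s$. On $R$, by \eqref{incr} and \eqref{exc},
\begin{equation}\label{coins}
\Bigl|\Delta_lZ_{\nu n}-\sum_{i\in I_l^\nu}(\beta_i-p)\Bigr|\le2s^{1/3}.
\end{equation}

Let $\sigma^2=2\ell p(1-p)\log N$, so that $\sigma^2\sim\frac12\sqrt x\,s\log s$. Define
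\[
a_l=\frac1\sigma\sum_{i\in I_l^1}(\beta_i-p),\qquad b_l=\frac1\sigma\sum_{i\in I_l^2}(\beta_i-p),\qquad e_l=b_l-a_l,
\]
\[
A_l=\frac1\sigma\Delta_lY_n,\qquad D_l=\frac1\sigma\Delta_l(Y_{2n}-Y_n).
\]
As $2\sqrt2/100<0.04$, it follows from \eqref{coins} that
\begin{equation}\label{close}
|A_l-a_l|\le0.04\quad\text{and}\quad|D_l-e_l|\le0.08\qquad\text{for all $l$, on }G\cap R.
\end{equation}

Condition on the first coordinates. Each of $\sigma a_l$, $\sigma b_l$, $\sigma e_l$ is then a sum of $v\ell$ independent terms $\pm(\beta_i-p)$, where respectively $v=1$, $v=2$ and $v=|I_l^1\triangle I_l^2|/\ell\in[1,3]$. Since $\log N=o(\ell p(1-p))$, Fact 2 shows that, for each fixed $z>0$ and for $\zeta$ equal to $a_l$, $b_l$ or $e_l$,
\begin{equation}\label{md}
\PP(\pm\zeta\ge z\mid U_{11},\ldots,U_{2n,1})=N^{-z^2/v+o(1)}.
\end{equation}
On $R_1$ the pairs $(a_l,b_l)$, $l\le N$, are conditionally independent, by (a). On $E_1\cap R_1$ the two members of each pair are also conditionally independent, by \eqref{overlap}.

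\medskip\noindent\emph{Step 4. The case of an independent increment.}
Suppose that $Y_{2n}-Y_n$ is independent of $Y_n$. Let
\[
\mathcal A=\{l:A_l\ge0.76\},\qquad \mathcal D=\{l:D_l\le-1.52\}.
\]
Put $\mathcal A'=\mathcal A$ if $|\mathcal A|\le N^{1/2}$, and $\mathcal A'=\emptyset$ otherwise. Define $\mathcal D'$ in the same way, with the bound $N^{1/3}$. The deterministic set
\[
\Lambda=\{l:\PP(l\in\mathcal A')\le2N^{-1/2}\}
\]
has at least $N/2$ elements, because $\EE|\mathcal A'|\le N^{1/2}$. By independence,
\begin{equation}\label{miss}
\PP(\Lambda\cap\mathcal A'\cap\mathcal D'\ne\emptyset)\le2N^{-1/2}\,\EE|\mathcal D'|\le2N^{-1/6}.
\end{equation}

On $G\cap R$, \eqref{close} gives $\mathcal A\subset\{l:a_l\ge0.72\}$ and $\mathcal D\subset\{l:e_l\le-1.44\}$. By \eqref{md}, the expected sizes of these two larger sets are at most $N^{0.49}$ and $N^{0.32}$. Hence $\mathcal A'=\mathcal A$ and $\mathcal D'=\mathcal D$ on $G\cap R$, outside an event of probability at most $2N^{-0.01}$.

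On $E_1\cap R_1$ the events $\{a_l\ge0.8,\ b_l\le-0.8\}$ are conditionally independent, and each has conditional probability $N^{-0.96+o(1)}$. One of them therefore occurs with $l\in\Lambda$, except with probability at most $\exp(-N^{0.03})$. On $G\cap R$, such an index belongs to $\mathcal A\cap\mathcal D$. Together with \eqref{miss}, this yields
\[
\PP(G\cap E_1)\le s^{-1}+2N^{-0.01}+\exp(-N^{0.03})+2N^{-1/6},
\]
which proves \eqref{dich} in this case.

\medskip\noindent\emph{Step 5. The case of a Gaussian increment.}
Suppose that $(D_l)$ is Gaussian and that $\PP(G\cap E_0)\ge\delta$. In this step an event is called \emph{negligible} if its probability is at most $N^{-\theta}$ for some $\theta=\theta(\delta)>0$. Put $e^*=\max_l|e_l|$. Outside a negligible event,
\begin{equation}\label{values}
e^*\le1.1\ \text{ on }E_0,\qquad e^*\ge1.7\ \text{ on }E_1.
\end{equation}
Both claims follow from \eqref{overlap} and \eqref{md}. The first uses a union bound and $1.1^2/1.05>1$. The second uses conditional independence and $1.7^2/3<1$. We shall show that, on $G$, the variable $e^*$ is nearly constant.

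Let $m=\lceil N^{1/2500}\rceil$. Since $0.04^2/3>1/2500$, \eqref{md} shows that for any deterministic set $\Lambda$ of at most $m$ indices, the event $\{\max_\Lambda|e_l|>0.04\}$ is negligible. By \eqref{close},
\begin{equation}\label{small}
\max_{l\in\Lambda}|D_l|\le0.12\quad\text{on $G$, outside a negligible event.}
\end{equation}
In particular this inequality has probability at least $\delta/2$. The bound on the normal density then gives $\operatorname{Var}D_l\le\delta^{-2}$, and Gaussian concentration gives $\EE\max_\Lambda|D_l|\le c_1(\delta)$. By Jensen's inequality, $\EE\max_\Lambda(D_l-\EE D_l)\le2c_1(\delta)$.

Now apply Sudakov's minoration with $\tau=c_2(\delta)/\sqrt{\log N}$ and $c_2(\delta)$ large enough. It shows that no $m$ indices are $\tau$-separated for the distance $\operatorname{Var}^{1/2}(D_l-D_{l'})$. Take for $\Lambda$ a maximal $\tau$-separated set. It has fewer than $m$ elements, and each $l$ is within distance $\tau$ of some $\phi(l)\in\Lambda$. Put
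\[
F=\max_{l\le N}|D_l-D_{\phi(l)}|.
\]
By Fact 1, the event $\{|F-\EE F|>0.05\}$ is negligible. Combining this with \eqref{close} and \eqref{small}, we get
\[
|e^*-\EE F|\le0.08+0.12+0.05=0.25\quad\text{on $G$, outside a negligible event.}
\]
As $\PP(G\cap E_0)\ge\delta$, the first part of \eqref{values} forces $\EE F\le1.35$. Hence $e^*\le1.6$ on $G$, outside a negligible event. By the second part of \eqref{values}, $G\cap E_1$ is negligible. \hfill$\Box$

\subsubsection*{Proof of Theorem \ref{lower}.}
The numbers $\psi_q=\psi(T_{2^q})$ are nonincreasing and at most $1$, and $\psi_q\ge2^{-q/2}$ for large $q$. So, for large $q$, at least half of the integers in $[0,q)$ belong to
\[
\mathcal Q=\{q:\psi_q\le2\psi_{q+1}\}.
\]
In particular $\sum_{q\in\mathcal Q,\,q\ge1}1/q=\infty$.

For large $q\in\mathcal Q$, apply Proposition \ref{two} with $n=2^q$, $T=T_{2n}\subset T_n$ and $x=\frac15\log\log n$. Here $s\ge\frac12\max(s_n,s_{2n})$, so that $\log s/\log q\to\infty$. Denote the resulting events by $E_0^q$, $E_1^q$ and $G^q$. By \eqref{events}, $\PP(E_0^q)\to1$, and the conditional probability of $E_1^q$ given the first $2^q$ observations is at least $1/q$. By L\'evy's conditional Borel--Cantelli lemma, $E_1^q$ occurs infinitely often, almost surely.

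Suppose that, with positive probability, $G^q$ occurs for all large $q\in\mathcal Q$. Then there is $\delta>0$ such that $\PP(G^q\cap E_0^q)\ge\delta$ for all large $q\in\mathcal Q$. By \eqref{dich}, eventually $\PP(G^q\cap E_1^q)\le q^{-2}$. Thus $G^q\cap E_1^q$ occurs only finitely often, almost surely, which is a contradiction.

Hence $G^q$ fails infinitely often, almost surely. Since $\frac1{100}2^{-1/2}5^{-1/4}>\frac1{250}$, the theorem follows. \hfill$\Box$

\bigskip
We turn to the upper bound. The following fact is Theorem 2 of Cs\"org\H o and R\'ev\'esz (1978).

\medskip\noindent{\bf Fact 4.} With $\delta_n=25n^{-1}\log\log n$, we have almost surely
\[
\limsup_{n\to\infty}\Bigl(\frac n{\log\log n}\Bigr)^{1/2}\sup_{\delta_n\le t\le1-\delta_n}\frac{|Q_{nj}(t)-t|}{w(t)}\le4 .
\]

The concavity of $w^2$ gives $|\xi(a)-\xi(t)|\le2|a-t|/w(t)$. Using monotonicity on the two end intervals, we deduce that
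\begin{equation}\label{lil}
\limsup_{n\to\infty}(n/\log\log n)^{1/2}\varrho_n\le18\quad\text{a.s.}
\end{equation}

\begin{theorem}\label{upper}
Assume {\rm(H.1)--(H.4)}, and let $r_n$ be given by \eqref{rate}. The sample and a Kiefer process can be defined on one probability space so that, almost surely,
\[
\|Z_n-\KK(\cdot,n)\|_{T_n}\le\bigl(12d\sqrt{d+1}+o(1)\bigr)r_n+O\bigl((\log n)^{2d+4}\bigr).
\]
The construction does not depend on the sequence $k_n$.
\end{theorem}

Introduce the usual linearization $L_n(u)=\sum_{i\le n}f_u(U_i)$, where
\[
f_u(z)=\ind\{z\le u\}-\CC(u)-\sum_{j=1}^d\dC_j(u)(\ind\{z_j\le u_j\}-u_j).
\]
We need a form of Stute's representation that keeps track of the local variance.

\begin{proposition}\label{lin}
Let $n\ge3$ and $\log n\le k\le n$. With probability at least $1-ck^{-2}$, for all $m\in[n/2,n]$ and $u\in T(k/n)$, we have $\varrho_m\le c\sqrt{n^{-1}\log n}$ and
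\[
|Z_m(u)-L_m(u)|\le2d\sqrt{d+1}\,\bigl(n\,g(u)\varrho_m\log k\bigr)^{1/2}+c\log n .
\]
\end{proposition}

\subsubsection*{Proof of Proposition \ref{lin}.}
The function $Q_{mj}$ is constant on each interval $((i-1)/m,i/m]$, on which $\xi$ varies by at most $\pi/\sqrt m$. Fact 3 and a union bound therefore give the bound on $\varrho_m$, with probability at least $1-n^{-2}$.

Integrate \eqref{lip} along the path from $v$ to $u$ that is affine in the coordinates $\xi$. This gives
\[
\Bigl|\CC(u)-\CC(v)-\sum_j\dC_j(v)(u_j-v_j)\Bigr|\le c\,\varrho(u,v)^2 .
\]
For $v=Q_m(u)$ we have $S_m(v)=m\CC_m(u)$ and $S_{mj}(v_j)=\lceil mu_j\rceil$. Therefore
\begin{equation}\label{comp}
|Z_m(u)-L_m(Q_m(u))|\le d+cm\varrho_m^2\le c\log n .
\end{equation}

It remains to bound the increments of $L_m$. We claim that, with $\varrho=\varrho(u,v)$,
\begin{equation}\label{var}
\|f_v(U_1)-f_u(U_1)\|_2\le d\sqrt{g(u)\varrho}+c\varrho .
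\end{equation}
Suppose first that $u$ and $v$ differ only in coordinate $j$, with $u_j<v_j$. Up to an additive constant, $f_v(z)-f_u(z)$ equals
\[
\ind\{u_j<z_j\le v_j\}\bigl(\ind\{z_i\le u_i,\ i\ne j\}-\dC_j(u)\bigr)-\sum_i\bigl(\dC_i(v)-\dC_i(u)\bigr)(\ind\{z_i\le v_i\}-v_i).
\]
By \eqref{lip}, the sum has $L^2$ norm at most $c\varrho$. Let $p_t$ be the value of $\dC_j$ when $u_j$ is replaced by $t$. By \eqref{lip} and $dt=w\,d\xi$, the second moment of the first term is
\[
\int_{u_j}^{v_j}\bigl\{p_t(1-p_t)+(p_t-\dC_j(u))^2\bigr\}\,dt\le\varrho\,(g(u)+c\varrho).
\]
Changing the coordinates one at a time, and using that $g$ is Lipschitz, we obtain \eqref{var}.

The points $u$ and $Q_m(u)$ under consideration lie in a deterministic pavement whose side, in the scale $\xi$, is at most $c\sqrt{k/n}$. On it, $g$ and all $w(u_j)$ are at most $c\sqrt{k/n}$. Cover it by a grid of mesh at most $\theta=(nk)^{-1/2}$ in the scale $\xi$, with at most $ck$ points on each axis. Each slab between consecutive grid hyperplanes has probability at most $c/n$. By Fact 2, with probability at least $1-n^{-2}$, each slab contains at most $c\log n$ observations, and
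\[
|S_{mj}(t)-mt|\le c\bigl(w(t)\sqrt{n\log n}+\log n\bigr)
\]
for all grid coordinates $t$, all $j$ and all $m\le n$. On this event, \eqref{lip} shows that replacing a point by a neighbouring grid point changes $L_m$ by at most $c\log n$.

Apply Fact 2 and \eqref{var} to the at most $ck^{2d}$ pairs $(u',v')$ of grid points, with $\lambda=(2d+2)\log k$. With probability at least $1-ck^{-2}$, for all these pairs,
\[
\max_{m\le n}|L_m(v')-L_m(u')|\le\sqrt{2n\lambda}\,\Bigl\{d\sqrt{g(u')\varrho(u',v')}+c\varrho(u',v')\Bigr\}+c\lambda .
\]
Take $u'$ next to $u$ and $v'$ next to $Q_m(u)$. Then
\[
n\,g(u')\varrho(u',v')\le n(g(u)+c\theta)(\varrho_m+2\theta)\le n\,g(u)\varrho_m+c,
\]
and $\sqrt{n\lambda}\,\varrho(u',v')\le c\log n$. Together with \eqref{comp}, this proves the proposition. \hfill$\Box$

\subsubsection*{Proof of Theorem \ref{upper}.}
Apply Proposition \ref{lin} with $n=2^q$ and $k=2k_{n/2}$. By (H.3), the exceptional probabilities are summable in $q$. For $m\in[n/2,n]$ we have $T_m\subset T(k/n)$ and $k\le2k_m$. By \eqref{lil}, uniformly in $u\in T_m$,
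\[
n\,g(u)\varrho_m\le(36+o(1))\,s_m(\log\log m)^{1/2}.
\]
Thus $\|Z_m-L_m\|_{T_m}\le(12d\sqrt{d+1}+o(1))r_m+O(\log m)$ almost surely. Moreover,
\begin{equation}\label{LK}
\|L_m-\KK(\cdot,m)\|_{[0,1]^d}\le(d+1)\|S_m-m\CC-\mathbf K(\cdot,m)\|_{[0,1]^d}.
\end{equation}
Theorem \ref{coupling} below bounds the right-hand side. \hfill$\Box$

\bigskip
Theorems \ref{lower} and \ref{upper} together answer the question of the introduction.

\begin{corollary}\label{opt}
Assume {\rm(H.1)--(H.4)} and $s_n\ge k_n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. Then, almost surely,
\[
\limsup_{n\to\infty}r_n^{-1}\|Z_n-Y_n\|_{T_n}
\]
is at least $\sqrt\varepsilon/250$ for every admissible sequence, and at most $12d\sqrt{d+1}$ for the sequence $Y_n=\KK(\cdot,n)$ of Theorem \ref{upper}.
\end{corollary}

\begin{remark}\rm
By \eqref{comp} and \eqref{LK}, the same construction gives
\[
\sup_{u\in[0,1]^d}|Z_n(u)-\KK(Q_n(u),n)|=O((\log n)^{2d+4})\quad\text{a.s.}
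\]
The whole obstruction thus comes from the random argument $Q_n$. For quantile processes, approximations by Kiefer processes with a random argument were studied by Deheuvels (2000).
\end{remark}

\begin{remark}\rm
Condition \eqref{adm} concerns the joint law at two sample sizes. Theorem \ref{lower} makes no claim about sequences in which each $Y_n$ is Gaussian but the joint law is unrestricted. The distinction is familiar for the uniform quantile process, for which such sequences achieve a logarithmic error (Cs\"org\H o and R\'ev\'esz, 1978). We do not determine the best constant, nor the exact logarithmic factors when $s_n\le k_n^{o(1)}$.
\end{remark}

\subsection{Tail dependent and independent margins}\label{cases}

For every copula satisfying (H.4),
\begin{equation}\label{psi}
\frac{\CC(h,\ldots,h)}{4\pi\sqrt h}\le\psi([0,h]^d)\le\frac{\sqrt h}4 .
\end{equation}
The upper bound is immediate. For the lower bound, $\CC(h,\ldots,h)$ is the integral of $w(t)\dC_1(t,h,\ldots,h)$ with respect to $d\xi(t)$ over $[0,h]$, and $\xi(h)\le\pi\sqrt h$. So the integrand is at least $\CC(h,\ldots,h)/(\pi\sqrt h)$ at some $t$. If $\dC_1\le1/2$ at that point, we are done. Otherwise, decrease $u_2$ until $\dC_1=1/2$, at which point $g\ge w(t)/4$.

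Under independence we also have $g\le h^{d-1/2}$ on $[0,h]^d$, so that $s_n\asymp k_n^{d-1/2}n^{1-d}$. Theorem \ref{upper} and Corollary \ref{opt} now give the following result, in which optimality is among all admissible sequences.

\begin{corollary}\label{examples}
Assume {\rm(H.1)--(H.4)} and let $T_n=[0,k_n/n]^d$.
\begin{description}
\item[(i)] Suppose that $\liminf\,(n/k_n)\,\CC(k_n/n,\ldots,k_n/n)>0$. This holds for every copula if $k_n=n$, and for every $k_n$ under lower tail dependence. Then $s_n\asymp k_n^{1/2}$, and the optimal rate is
\[
k_n^{1/4}(\log k_n)^{1/2}(\log\log n)^{1/4}.
\]
\item[(ii)] Suppose that the margins are independent, and put $a_d=(2d-2)/(2d-1)$. If $k_n\ge n^{a_d+\varepsilon}$ for some $\varepsilon>0$ and all large $n$, the optimal rate is
\[
(k_n/n)^{(d-1)/2}\,k_n^{1/4}(\log n)^{1/2}(\log\log n)^{1/4}.
\]
If $k_n=O(n^{a_d})$, a Kiefer process achieves the error $O((\log n)^{2d+4})$.
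\end{description}
\end{corollary}

For $d=2$ and independent margins, the rate of Bouzebda and Zari (2011) is therefore optimal among Gaussian fields when $k_n/n$ has a positive limit. When $k_n/n\to0$, it improves by the factor $(k_n/n)^{1/2}$, and the polynomial obstruction disappears at $k_n=n^{2/3}$.

The rate in (i) is also optimal on $[1-k_n/n,1]^d$ as soon as two coordinates are upper tail dependent. To see this, set the other coordinates equal to $1$ and apply the proof of \eqref{psi} to $1-\dC_1$. This is the pavement on which the stable tail dependence function is estimated.

\subsection{Application to the sequential empirical copula process}\label{seq}

Tests for a change in the dependence structure use the process obtained by recomputing the ranks as the sample grows; see B\"ucher and Kojadinovic (2016). For $(t,u)\in[0,1]\times T_n$, put
\[
\mathbb S_n(t,u)=k_n^{-1/2}Z_{\lfloor nt\rfloor}(u),\qquad \mathbb W_n(t,u)=k_n^{-1/2}\KK(u,nt),
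\]
with $Z_0=0$. When $k_n=n$, the law of $\mathbb W_n$ does not depend on $n$ and is the weak limit of $\mathbb S_n$.

Let $\pi(\mathbb S_n,W)$ be the infimum of those $\epsilon$ for which some coupling satisfies $\PP(\sup|\mathbb S_n-W|>\epsilon)\le\epsilon$. For separable laws this is the Prokhorov distance, by Strassen's theorem.

\begin{corollary}
Under the assumptions of Corollary \ref{examples}(i), suppose that $k_n\ge n^a$ for some $a>0$. Then
\[
\pi(\mathbb S_n,\mathbb W_n)\asymp\inf_{W\ \mathrm{Gaussian}}\pi(\mathbb S_n,W)\asymp k_n^{-1/4}(\log k_n)^{3/4}.
\]
\end{corollary}

\subsubsection*{Proof.}
Write $k=k_n$. For the upper bound, apply Proposition \ref{lin} at each power of two $n'\in[k^{1/4},2n]$, with $\max(n'k/n,k^{1/4})$ in place of $k$. For $m\le k^{1/4}$ use the trivial bound $|Z_m-L_m|\le(d+2)m$. Outside an event of probability $O(k^{-1/2}\log n)$, we get
\[
\max_{m\le n}\|Z_m-L_m\|_{T_n}\le ck^{1/4}(\log n)^{3/4}.
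\]
Now use \eqref{LK} and the first part of Theorem \ref{coupling}. By Gaussian concentration, replacing $\lfloor nt\rfloor$ by $nt$ in $\KK$ costs at most $c\sqrt{\log n}$, outside an event of probability $1/n$. This proves the upper bound.

For the lower bound, apply Proposition \ref{two} with $\lfloor n/2\rfloor$ in place of $n$, with $T=T_n$ and with $\delta=1/2$. Then $s\asymp\sqrt k$. Take $x=\theta\log s$, where $0<5\theta<\min(\eta,1/2)$. Suppose that a Gaussian $W$ satisfies $\pi(\mathbb S_n,W)<\epsilon$, where $\epsilon=c'k^{-1/4}(\log k)^{3/4}$, and take $Y_m=\sqrt k\,W(m/n,\cdot)$. If $c'$ is small enough, then $\PP(G^c)\le\epsilon$, and so $\PP(G\cap E_0)\ge1/2$ for large $n$. By \eqref{events} and \eqref{dich},
\[
s^{-5\theta}\le\PP(E_1)\le s^{-\eta}+\epsilon .
\]
This is impossible for large $n$. \hfill$\Box$

\section{Strong approximation of the sequential empirical process}\label{kiefer}

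On small pavements, Theorem \ref{upper} needs a Kiefer approximation of $S_n$ whose error is smaller than every power of $n$. The classical couplings for general multivariate laws have polynomial errors; see Cattaneo et al.\ (2026) for a recent account. We derive what we need from the martingale embedding of Eldan et al.\ (2020), combined with an estimate in operator norm. We make no attempt to optimize the power of the logarithm.

\begin{theorem}\label{coupling}
Let $\CC$ be any copula. For each $n\ge2$ there is a coupling of the sample with a Kiefer process such that
\[
\PP\Bigl(\max_{m\le n}\|S_m-m\CC-\mathbf K(\cdot,m)\|_{[0,1]^d}>c(\log n)^{3d/2+4}\Bigr)\le\frac cn .
\]
There is also a single coupling for which $\|S_n-n\CC-\mathbf K(\cdot,n)\|_{[0,1]^d}=O((\log n)^{2d+4})$ almost surely.
\end{theorem}

We use the matrix Bernstein inequality of Tropp (2012, Theorem 1.4).

\medskip\noindent{\bf Fact 5.} Let $P_i$ be independent centered symmetric $D\times D$ matrices with $\|P_i\|\le b$ and $\|\sum_i\EE P_i^2\|\le V$. Then $\PP(\|\sum_iP_i\|\ge y)\le2D\exp\{-y^2/(2V+2by/3)\}$.

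\subsubsection*{Proof of Theorem \ref{coupling}.}
We may assume that $n=2^q$ is large.

\medskip\noindent\emph{Step 1. Dyadic coding.}
Index the coordinates of $\mathbb R^D$, $D\le(2n)^{d+1}$, by the dyadic boxes of $\{1,\ldots,n\}^{d+1}$. Let $\Phi_i\in\{0,1\}^D$ indicate the boxes that contain $(\lceil nU_{i1}\rceil,\ldots,\lceil nU_{id}\rceil,i)$. The $\Phi_i$ are independent. Each takes at most $n^d$ values, all of norm $R=(q+1)^{(d+1)/2}$.

Every initial segment of $\{1,\ldots,n\}$ is a disjoint union of at most $q+1$ dyadic intervals. Hence, for $u\in\{0,1/n,\ldots,1\}^d$ and $m\le n$, there is a deterministic vector $v_{u,m}$ with
\[
S_m(u)=\Bigl\langle v_{u,m},\sum_{i\le n}\Phi_i\Bigr\rangle,\qquad |v_{u,m}|\le R .
\]

\medskip\noindent\emph{Step 2. The embedding.}
Observe $t\Phi_i+B_i(t)$, $t\ge0$, where the $B_i$ are independent standard Brownian motions in $\mathbb R^D$. Let $\mu_i(t)$ and $\Gamma_i(t)$ be the conditional mean and covariance of $\Phi_i$ given the observations up to time $t$. They are independent for different $i$, and $0\preceq\Gamma_i(t)\preceq R^2I$. The filtering equation (Liptser and Shiryaev, 2001, Chapter 8) reads $d\mu_i=\Gamma_i\,dW_i$, where the $W_i$ are independent Brownian motions.

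Put $A_t=\sum_i\Gamma_i(t)^2$ and $\bar A_t=\EE A_t$. On an extension of the space there is a Brownian motion $W$ such that
\[
\sum_i\{\mu_i(t)-\EE\Phi_i\}=\int_0^tA_r^{1/2}\,dW_r .
\]
Let $t_*=8(d+5)\log n$. Distinct values of $\Phi_i$ are at distance at least $1$. The value nearest to $\Phi_i+B_i(t_*)/t_*$ thus differs from $\Phi_i$ with probability at most $n^de^{-t_*/8}=n^{-5}$. Since the conditional mean minimizes the quadratic risk, the remainder $\zeta=\sum_i\{\Phi_i-\mu_i(t_*)\}$ satisfies $\EE|\zeta|^2\le4R^2n^{-4}$.

Let $\zeta'$ be an independent centered Gaussian vector with the covariance of $\zeta$. Then
\[
\Psi=\int_0^{t_*}\bar A_t^{1/2}\,dW_t+\zeta'
\]
is Gaussian and has the covariance of $\sum_i\Phi_i$. Moreover,
\begin{equation}\label{diff}
\sum_i(\Phi_i-\EE\Phi_i)-\Psi=\int_0^{t_*}(A_t^{1/2}-\bar A_t^{1/2})\,dW_t+\zeta-\zeta'.
\end{equation}

\medskip\noindent\emph{Step 3. The square roots.}
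Fix $t$ and omit it from the notation. For $z>0$ put
\[
E_z=(\bar A+z)^{-1/2}(A-\bar A)(\bar A+z)^{-1/2},\qquad \delta_z=z\|(A+z)^{-1}-(\bar A+z)^{-1}\|.
\]
We have $A+z=(\bar A+z)^{1/2}(I+E_z)(\bar A+z)^{1/2}$ and $\|A-\bar A\|\le nR^4$. Therefore
\[
\delta_z\le\min\bigl(1,\ 2\|E_z\|,\ nR^4/z\bigr).
\]
The matrices $(\bar A+z)^{-1/2}\Gamma_i^2(\bar A+z)^{-1/2}$ are positive semidefinite and have norm at most $R^4/z$. Their means add up to at most $I$. So Fact 5 applies to $E_z$ with $b=V=R^4/z$. For $p=(d+4)\log n$, it gives $\|\delta_z\|_{L^p}\le cR^2\sqrt{p/z}$.

The formula $A^{1/2}=\pi^{-1}\int_0^\infty\{I-z(A+z)^{-1}\}z^{-1/2}\,dz$ shows that
\[
\|A^{1/2}-\bar A^{1/2}\|\le\frac1\pi\int_0^\infty\delta_z\,z^{-1/2}\,dz .
\]
Use the three bounds on $\delta_z$ over $(0,1)$, $(1,n^2R^8)$ and $(n^2R^8,\infty)$ respectively. By Minkowski's inequality, the $L^p$ norm of the left-hand side is at most $cR^2\sqrt p\,\log n$.

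\medskip\noindent\emph{Step 4. Conclusion.}
For continuous martingales, the Burkholder--Davis--Gundy inequality in $L^p$ holds with constant $c\sqrt p$. The scalar product of $v_{u,m}$ with the integral in \eqref{diff} therefore has $L^p$ norm at most
\[
c\sqrt p\cdot R\sqrt{t_*}\cdot R^2\sqrt p\,\log n\le c(\log n)^{3d/2+4}.
\]
Markov's inequality and a union bound over the at most $(n+1)^{d+1}$ pairs $(u,m)$ give a simultaneous bound of this order, with probability at least $1-1/n$. Also $|\zeta|+|\zeta'|\le2$ with probability at least $1-1/n$.

The variables $\langle v_{u,m},\Psi\rangle$ have the joint law of the $\mathbf K(u,m)$. Extend them to a Kiefer process by sampling from the conditional law. It remains to pass from the grid to the whole cube. With probability at least $1-1/n$, every slab of width $1/n$ contains at most $c\log n$ observations, which controls the oscillation of $S_m-m\CC$ on each cell. The variance of $\mathbf K(u,m)-\mathbf K(v,m)$ is at most $n\sum_j|u_j-v_j|$. Dudley's entropy bound and Gaussian concentration thus bound the oscillations of $\mathbf K(\cdot,m)$ on all cells by $c\sqrt{\log n}$, with probability at least $1-1/n$. This proves the first assertion.

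For the second, apply the first independently to consecutive blocks of $2,4,8,\ldots$ observations and concatenate the Kiefer processes. By the Borel--Cantelli lemma, the total error up to time $n$ is almost surely $O((\log n)^{3d/2+5})$. Since $3d/2+5\le2d+4$ for $d\ge2$, the proof is complete. \hfill$\Box$

\end{document}
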